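# Snooping over the Bandwidth, the Kernel and the Polynomial Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression discontinuity estimate depends on a bandwidth, a kernel and a polynomial order, and researchers commonly vary all three. Armstrong and Kolesár (2018) adjust confidence intervals for a search over the bandwidth with the other two held fixed. This paper gives an adjustment for a joint search over bandwidths, all nonincreasing log-concave kernels and all polynomial orders. The critical value is finite and depends only on the ratio $t$ of the largest to the smallest variance among the estimates. As $t\to\infty$, it exceeds the critical value for bandwidth snooping alone by $o(1)$. We prove simultaneous coverage of the conditional means of the estimators in sharp designs with sub-Gaussian errors and a regular design density and variance, for effective bandwidths between $n^{-1+\delta}$ and $n^{-\delta}$. If only high orders are searched, the critical value converges to the one already tabulated for the uniform kernel. If kernels need only be nonincreasing, no adjustment based on $t$ exists. The proofs rest on an entropy bound for equivalent kernels that is uniform in both the kernel and the order.

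## 1 Introduction

Applied work on regression discontinuity (RD) designs typically reports estimates for several bandwidths and several polynomial orders (Lee and Lemieux, 2010), and often for several kernels. The order may itself be chosen from the data (Pei, Lee, Card and Weber, 2022), and the sensitivity of results to it is a prominent concern (Gelman and Imbens, 2019). When the headline estimate is picked from such a collection, its conventional confidence interval can undercover.

Armstrong and Kolesár (2018, henceforth AK) solve this problem for the bandwidth. For a fixed kernel and order, the limiting process of $t$-statistics is stationary in the log bandwidth. The required critical value therefore depends only on the ratio $t$ of the extreme bandwidths, and it grows like $\sqrt{2\log\log t}$. The adjustment is small, and a reader can apply it without the data.

It is not clear that either property survives when the kernel and the order are searched too. Kernels form an infinite-dimensional family. An estimator of order $p$ has weights that change sign $p$ times, and a wider window can offset the variance of a higher order. Thus there are arbitrarily oscillatory estimators with any given standard error. Their largest $t$-statistic might well be infinite.

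Our main result is that both properties do survive, provided the kernels are nonincreasing and log-concave. This class includes the uniform, triangular, Epanechnikov, biweight, tricube, cosine and truncated Gaussian kernels. Write $\xi$ for a choice of bandwidth, kernel and order, $\hat\theta(\xi)$ for the estimate, and $\theta_n(\xi)$ for its mean given the running variable. Under the conditions of Section 3, we find a critical value such that

$$\liminf_{n\to\infty}P\big(\theta_n(\xi)\in[\hat\theta(\xi)\pm c_{1-\alpha}(\hat t)\,se(\xi)]\text{ for all }\xi\text{ under consideration}\big)\ge 1-\alpha .$$

Here $\hat t$ is the squared ratio of the largest to the smallest standard error. The reader needs to know neither which kernels were tried nor how high the order went. Moreover,

$$c_{1-\alpha}(t)=\sqrt{2\log\log t}+o(1)\qquad(t\to\infty),$$

which is also the expansion of AK's critical value.

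Two further results complete the picture. First, at high orders all log-concave kernels give approximately the same weights. A search over high orders has the same limiting critical value as a search over the bandwidth of a simple local average. Second, monotonicity of the kernel is not enough. Over all nonincreasing kernels, the largest limiting $t$-statistic is infinite even at a single value of the standard error. If these kernels are mixtures of uniform kernels with bandwidths in $[1,t]$, and no estimator is noisier than the local average over $[0,1]$, the critical value grows like $\sqrt{(\log t)/2}$, again with no limit on the order.

The main technical step is a structure theorem for equivalent kernels. For every nonincreasing kernel and every order, the equivalent kernel is a nonincreasing function plus a remainder. After rescaling, all the remainders lie in a single class with a finite entropy integral.

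Section 1.1 reviews earlier work, and Section 2 illustrates the problem with the uniform kernel. Section 3 states the main results. Section 4 applies them to high-order polynomials and to general monotone kernels, and Section 5 concludes. All proofs are in the appendix.

### 1.1 Related literature

The closest paper is AK, from which we take the formulation of the problem and the use of scale invariance. Kang (2021) adjusts for a search over the number of terms in a series regression. Berk et al. (2013) use simultaneous intervals to protect against arbitrary model selection. The Gaussian approximations of Chernozhukov, Chetverikov and Kato (2015, 2017), which we use, apply to very large collections of statistics. For an infinite collection they must be combined with a bound on its complexity. The usual bounds for local polynomials fix the order, and we know of no earlier bound that is uniform over orders and kernels.

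Equivalent kernels are weighted Christoffel–Darboux kernels. For a fixed measure, their Bessel limit at an endpoint is known as hard edge universality. See Kuijlaars and Vanlessen (2002), Lubinsky (2008), and the necessary and sufficient conditions of Eichinger, Lukić and Woracek (2024). We need convergence in $L_2$, uniformly over log-concave weights, and prove it directly.

Integration by parts against a monotone weight is classical (Szegő, 1975, §7.2). Lemma A.2 is a form of Stieltjes's equilibrium relation for zeros (Szegő, 1975, §6.7), and Lemma A.7 uses the multipole expansion of Greengard and Rokhlin (1987). The order-zero case of Theorem 4.2 is essentially a known fact about isotonic regression (Groeneboom and Pyke, 1983; Amelunxen et al., 2014).

## 2 The problem in a simple case

Suppose we observe $dY(x)=\mu(x)\,dx+d\mathbb B(x)$ for $x\ge0$, where $\mathbb B$ is a Brownian motion. We estimate $\mu(0)$ by the intercept of a least squares polynomial of order $p$ on $[0,h)$.

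The estimator is $\int w_{h,p}\,dY$. On $[0,h)$, the weight $w_{h,p}$ is the polynomial of degree $p$ that satisfies $\int w_{h,p}\,r=r(0)$ for all polynomials $r$ of degree at most $p$. Expanding in Legendre polynomials shows that the variance is $w_{h,p}(0)=1/b$, where

$$b=h/(p+1)^2 .$$

We call $b$ the effective bandwidth.

If two estimators share $p$, or share $h$, the reproducing property shows that their covariance is the smaller of their variances. Their correlation is then $\sqrt{b/b'}$ for $b\le b'$. A search in either direction alone is thus a search over values of a process distributed as $\mathbb B(b)/\sqrt b$.

A joint search is different. The choices $(h,p)=(1,0),(4,1),(9,2),\dots$ all have variance one, but they are distinct. The first two have correlation $13/16$, and the second and third have correlation $649/729$. Allowing other kernels replaces each term of this infinite sequence by an infinite-dimensional family.

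For the largest $t$-statistic to be finite, these families must bunch together fast enough. Convergence to a common limit would not suffice, since a convergent sequence in $L_2$ can index an unbounded Gaussian process. We need a quantitative entropy bound.

## 3 General setup and main results

A *kernel* is a nonincreasing, right-continuous function $k:[0,\infty)\to[0,\infty)$ with bounded support and $k(0)>0$. We absorb the bandwidth into $k$. A *specification* is a pair $\xi=(k,p)$, where $p\ge0$ is an integer. Its *dilations* are the pairs $(k(\cdot/h),p)$ for $h>0$. A *menu* is a nonempty set $\Xi$ of specifications that is closed under dilation and whose kernels are all log-concave. The *full menu* contains every log-concave kernel and every order.

Let $\mathcal P_p$ be the polynomials of degree at most $p$, and let $\|\cdot\|$ be the norm of $L_2[0,\infty)$. Let $q$ minimize $\int r^2k$ over $r\in\mathcal P_p$ with $r(0)=1$, and let $\lambda$ be the minimum. The first-order condition is

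$$\int qrk\,dx=\lambda\, r(0)\qquad\text{for all }r\in\mathcal P_p. \tag{1}$$

The equivalent kernel, the effective bandwidth and the normalized equivalent kernel are

$$w_\xi=qk/\lambda,\qquad b(\xi)=\|w_\xi\|^{-2},\qquad u_\xi=w_\xi/\|w_\xi\| .$$

Multiplying $k$ by a constant changes none of these. Dilation by $h$ multiplies $b$ by $h$ and acts on $u_\xi$ by an isometry of $L_2$.

Define

$$\mathbb H(\xi)=\int u_\xi\,d\mathbb B,\qquad M(t,\Xi)=\sup\{|\mathbb H(\xi)|:\xi\in\Xi,\ 1\le b(\xi)\le t\},$$

and let $c_{1-\alpha}(t,\Xi)$ be the $1-\alpha$ quantile of $M(t,\Xi)$. When $\Xi$ consists of the dilations of one specification, this is AK's critical value.

**Theorem 3.1.** *There is a universal constant $C$ such that, for every menu $\Xi$, every $t\ge1$ and every $\alpha\in(0,1)$,*

$$c_{1-\alpha}(t,\Xi)\le\sqrt{2\log\{(1+\log t)/\alpha\}}+C .$$

*For each menu and each $\alpha$, $\;c_{1-\alpha}(t,\Xi)=\sqrt{2\log\log t}+o(1)$ as $t\to\infty$.*

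In particular, the critical values for the full menu and for a single kernel and order differ by $o(1)$. This is a statement about the length of the intervals. It does not make the smaller critical value valid for the larger search, because $M(t,\Xi)$ also becomes more concentrated as $t$ grows.

We now turn to a sharp RD design with an i.i.d. sample $\{(X_i,Y_i)\}_{i=1}^n$ and a cutoff at zero. Write $Y_i=\mu(X_i)+e_i$, with $E[e_i\mid X_i]=0$ and $\sigma^2(x)=E[e_i^2\mid X_i=x]$. On each side of the cutoff, fit a polynomial of order $p$ by least squares with weights $k(|X_i|)$. The difference of the intercepts has the form $\hat\theta(\xi)=\sum_i\omega_i(\xi)Y_i$. Its conditional mean and variance are

$$\theta_n(\xi)=\sum_i\omega_i(\xi)\mu(X_i),\qquad sd(\xi)^2=\sum_i\omega_i(\xi)^2\sigma^2(X_i).$$

Let $\Xi_n$ be the nonrandom, nonempty set of specifications from which the researcher may choose.

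**Assumption 3.1.** *On $[-1,1]$, $X_i$ has a density $f$ that is bounded and bounded away from zero. There are positive constants $K,\gamma,f_\pm,\sigma_\pm^2$ such that, for $0<x\le1$,*

$$|f(\pm x)-f_\pm|+|\sigma^2(\pm x)-\sigma_\pm^2|\le Kx^\gamma,\qquad E[\exp(e_i^2/K)\mid X_i=\pm x]\le2 .$$

**Assumption 3.2.** *(i) For some $\delta>0$, every $\xi=(k,p)\in\Xi_n$ has $k(1)=0$ and $n^{-1+\delta}\le b(\xi)\le n^{-\delta}$. (ii) The standard errors satisfy $\sup_{\xi\in\Xi_n}|se(\xi)/sd(\xi)-1|=o_P(1/\log\log n)$.*

Part (i) restricts the effective bandwidth and places no separate limit on the order. It allows, for example, global polynomials on $[-1,1]$ with $p+1$ between $n^{\delta/2}$ and $n^{(1-\delta)/2}$.

Part (ii) holds if $\sigma^2(X_i)$ in the formula for $sd(\xi)$ is replaced, on each side of the cutoff, by an estimate of $\sigma_\pm^2$ with error $o_P(1/\log\log n)$. This is shown in Appendix A.5. The assumptions do not otherwise restrict $\mu$.

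**Theorem 3.2.** *Let $\Xi$ be a menu, let $\Xi_n\subseteq\Xi$, and let Assumptions 3.1 and 3.2 hold. Put $\hat t=\sup_{\Xi_n}se(\xi)^2/\inf_{\Xi_n}se(\xi)^2$. Then*

$$\liminf_{n\to\infty}P\Big(|\hat\theta(\xi)-\theta_n(\xi)|\le c_{1-\alpha}(\hat t,\Xi)\,se(\xi)\text{ for all }\xi\in\Xi_n\Big)\ge1-\alpha .$$

*If $\Xi_n$ consists of all $\xi\in\Xi$ with $k(1)=0$ and $b_n\le b(\xi)\le tb_n$, for a sequence $b_n$ and a fixed $t$, the probability converges to $1-\alpha$.*

As in AK, inference on the RD parameter $\theta_0=\mu(0+)-\mu(0-)$ also requires control of the bias.

**Corollary 3.1.** *If, in addition, $\sup_{\Xi_n}|\theta_n(\xi)-\theta_0|/se(\xi)=o_P((\log\log n)^{-1/2})$, then Theorem 3.2 holds with $\theta_0$ in place of $\theta_n(\xi)$.*

If bounds on the biases are available instead, adding them to the half-widths gives simultaneous coverage of $\theta_0$.

Both theorems follow from the next result. Let $N(\varepsilon,\mathcal F)$ denote the $L_2$ covering number of a class $\mathcal F$. For $p\ge1$, (1) says that $q$ is the orthogonal polynomial of degree $p$ for the weight $xk(x)$. It therefore has $p$ simple zeros $0<z_1<\dots<z_p$ inside the support of $k$, and $q(x)=\prod_j(1-x/z_j)$.

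**Theorem 3.3.** *There is a universal constant $C$ such that the following hold for $0<\varepsilon\le1$.*

*(i) Consider all specifications, log-concave or not, with $p\ge1$ and $1\le z_1\le2$. Each $u_\xi$ is nonnegative and nonincreasing on $[0,1]$, and $\int_y^\infty u_\xi^2\le Cy^{-1/5}$ for $y\ge1$. The class $\mathcal R$ of all the functions $u_\xi1_{[1,\infty)}$ satisfies $\log N(\varepsilon,\mathcal R)\le C\varepsilon^{-3/2}$.*

*(ii) The class $\mathcal U=\{u_\xi:k\text{ log-concave},\ p\ge0,\ 1\le b(\xi)\le2\}$ satisfies $\log N(\varepsilon,\mathcal U)\le C\varepsilon^{-3/2}$.*

The proof has two parts. The first shows that monotonicity of $k$ keeps the estimator local: at most a fraction $1/(2j+1)$ of $\int q^2k$ lies beyond the $j$th zero of $q$. This lets us truncate at a point $s$ that is polynomial in $1/\varepsilon$. Truncation alone is too crude, because polynomially many zeros remain below $s$, and each of them depends on the entire kernel.

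The second part controls this dependence. Given two specifications, we exchange the zeros of their polynomials below $s$ and insert the results into the two first-order conditions. This shows that the order and the kernel beyond $s$ affect the weights below $s$, up to error $\varepsilon$, through only $O(\log^3(1/\varepsilon))$ bits. The rest of the entropy comes from the kernel below $s$, which is a monotone function.

### 3.1 Practical implementation

The adjustment takes three steps.

1. Choose a menu containing the kernels and orders that might have been tried. The full menu is valid whenever these kernels are log-concave.
2. Compute the squared ratio $\hat t$ of the extreme standard errors over the range considered.
3. Report $\hat\theta(\xi)\pm c_{1-\alpha}(\hat t,\Xi)\,se(\xi)$ for any $\xi$ in that range, however it was selected.

The ratio can also be computed from effective bandwidths. With the triangular kernel and bandwidth $h$, these are $5h/24$ for $p=1$ and $7h/72$ for $p=2$. AK's reanalysis of Lee (2008) uses both orders and bandwidths from 2 to 40. Treated as a single search, it has $t=300/7\approx43$.

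The critical value does not involve the data-generating process, so it needs to be computed only once for each menu. By Theorem 3.3, maxima of $|\mathbb H|$ over finite nets approximate $M(t,\Xi)$ arbitrarily well. We have not tabulated the values for the full menu, and the constant in Theorem 3.1 is not intended for numerical use.

## 4 Applications

### 4.1 High-order polynomials

Let $J_1$ be the Bessel function of order one, and put $\phi_b(x)=J_1(2\sqrt{x/b})/\sqrt x$. Let $c^{\rm unif}_{1-\alpha}(t)$ be the $1-\alpha$ quantile of $\sup_{1\le s\le t}|\mathbb B(s)|/\sqrt s$. This is AK's critical value for the uniform kernel.

**Theorem 4.1.** *As $p_0\to\infty$,*

$$\sup\{\|u_\xi-\phi_{b(\xi)}\|:k\text{ log-concave},\ p\ge p_0\}\to0 .$$

*If $\Xi^{(p_0)}$ are any menus containing only orders $p\ge p_0$, then $c_{1-\alpha}(t,\Xi^{(p_0)})\to c^{\rm unif}_{1-\alpha}(t)$ for every fixed $t$ and $\alpha$.*

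At high orders, the three tuning choices thus collapse into one, the standard error. Suppose the standard errors differ by a factor of at most two. AK's table then gives a limiting 95% critical value of $2.66$ for a search over all high orders, all log-concave kernels and all bandwidths. At a fixed standard error the limit is $1.96$.

This result concerns sampling noise. The bias of a high-order fit, which is part of the objection of Gelman and Imbens (2019), must still be assessed separately.

### 4.2 Kernels that are only monotone

One might hope that any weighting that declines with distance from the cutoff is equally harmless. It is not. Let $\Xi^{\rm mon}_t$ consist of the specifications of any order with $b(\xi)\ge1$ whose kernel is constant on $[0,1)$ and vanishes on $[t,\infty)$. These kernels are the mixtures of uniform kernels with bandwidths in $[1,t]$.

**Theorem 4.2.** *(i) As $t\to\infty$,*

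$$\sup_{\xi\in\Xi_t^{\rm mon}}|\mathbb H(\xi)|=\sqrt{\tfrac12\log t}+O_P\big(\sqrt{\log\log t}\big).$$

*(ii) The supremum of $|\mathbb H(\xi)|$ over all specifications with $p=0$ and $b(\xi)=1$ is almost surely infinite.*

The lower bound in (i) uses only $p=0$, so adding all higher orders leaves the leading term unchanged. The large cost comes from the freedom to put separate weights on many widely separated scales. Log-concavity removes that freedom.

## 5 Conclusion

A local polynomial RD estimator with a log-concave kernel has infinitely many tuning parameters. Snooping over all of them nevertheless requires only a critical value that depends on the range of standard errors. Over a wide range, that value is within $o(1)$ of the one for the bandwidth alone.

Our results concern sharp designs with the same specification on both sides of the cutoff. We have not treated fuzzy designs, derivatives, interior points or searches over covariates.

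# Appendix

Throughout, $C$ denotes a constant that may change from line to line. It is universal, except in Appendix A.5, where it may depend on the constants in the assumptions. We write $\|r\|_k^2=\int r^2k\,dx$ and $\tau=k(0)/\lambda$. The symbol $-dk$ denotes the positive measure on $(0,\infty)$ generated by $k$. For any polynomial $r$,

$$\int r\,(-dk)=r(0)k(0)+\int r'k\,dx. \tag{2}$$

Each $u_\xi$ has bounded variation and bounded support, so we can take $\mathbb H(\xi)=-\int\mathbb B\,du_\xi$. This is a continuous function of the path of $\mathbb B$, and hence suprema over $\xi$ reduce to countable suprema. Sample probabilities are read as inner or outer probabilities where necessary. We abbreviate $\int u\,d\mathbb B$ to $\mathbb B(u)$.

We use the following standard results.

**(G1)** If a centered process $Z$ has sub-Gaussian increments in a metric $d$ with covering numbers $N(x)$, then $E\sup_{d(s,s')\le\varepsilon}|Z(s)-Z(s')|\le C\int_0^\varepsilon\sqrt{\log 2N(x)}\,dx$ (van der Vaart and Wellner, 1996, Corollary 2.2.8).

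**(G2)** If $Z$ is a bounded centered Gaussian process with variances at most one, then $P(\sup Z>E\sup Z+x)\le\exp(-x^2/2)$ for $x\ge0$ (Borell's inequality).

**(G3)** If the variances in (G2) all equal one and $M=\sup|Z|$, then $P(|M-x|\le\varepsilon)\le4\varepsilon(EM+1)$ for all $x$ (Chernozhukov, Chetverikov and Kato, 2015, Theorem 3, extended to countable suprema by a limit).

**(G4)** Let $S_j=\sum_{i\le n}\psi_{ij}e_i$ for $j\le N$, where the $e_i$ are independent, centered and uniformly sub-Gaussian. Suppose that $\sum_i\psi_{ij}^2\le C$ and $|\psi_{ij}|\le\rho$. Let $Z$ be a centered Gaussian vector with unit variances whose covariances differ from those of $S$ by at most $\Delta\le1/2$. Then the Kolmogorov distance between $\max|S_j|$ and $\max|Z_j|$ is at most

$$C\{\rho^2\log^7(2Nn)\}^{1/6}+C\Delta^{1/3}\log^{2/3}(2N/\Delta)$$

(Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1, and 2015, Theorem 2).

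## A Proof of Main Results

### A.1 Localization

Lemmas A.1–A.3 apply to every kernel and every $p\ge1$.

**Lemma A.1.** *Let $m(y)=\sum_jy/(y+z_j)$. For all $y>0$ and $j\le p$,*

$$y\,q(y)^2k(y)\le\lambda,\qquad\int_{z_j}^\infty q^2k\le\frac{\lambda}{2j+1},\qquad\int_y^\infty q^2k\le\frac{2\lambda}{m(y)} .$$

*Proof.* Take $s>0$ that is not a zero of $q$, and let $j$ be the number of zeros below $s$. Factor

$$q=ag,\qquad a(x)=\prod_{z_i<s}(1-x/z_i),\qquad g(x)=\prod_{z_i>s}(1-x/z_i). \tag{3}$$

The polynomial $xa'g$ lies in $\mathcal P_p$ and vanishes at zero, so (1) gives $\int x(a^2)'g^2k=0$. For $x>s$ we have $x(a^2)'=2a^2\sum_{z_i<s}x/(x-z_i)\ge2ja^2$. Hence

$$\int_0^sx(a^2)'g^2k\le-2j\int_s^\infty q^2k .$$

Since $k$ is nonincreasing, integration by parts gives $\int_0^s(xq^2)'k\ge sq(s)^2k(s)$. Expanding $(xq^2)'=q^2+x(a^2)'g^2+xa^2(g^2)'$, we obtain

$$sq(s)^2k(s)+\int_0^s\sum_{z_i>s}\frac{2x}{z_i-x}\,q^2k+2j\int_s^\infty q^2k\le\int_0^sq^2k. \tag{4}$$

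All three terms on the left are nonnegative. This proves the first claim, and letting $s\downarrow z_j$ proves the second.

For the third, put $m=m(y)$ and $J=\lceil m/2\rceil\le p$. The integral beyond $z_J$ is at most $\lambda/m$. If $y<z_J$, then for $y\le x<z_J$,

$$\sum_{i\ge J}\frac{2x}{z_i-x}\ge2\sum_{i\ge J}\frac y{y+z_i}\ge2(m-J+1)\ge m .$$

Letting $s\uparrow z_J$ in (4) gives $\int_y^{z_J}q^2k\le\lambda/m$. ∎

**Lemma A.2.** *Let $F(x)=xq(x)$ and $r_j(x)=F(x)/(x-z_j)$. The measure $\varsigma_j=r_j^2(-dk)/\|r_j\|_k^2$ has total mass $\kappa_j=F''(z_j)/F'(z_j)$ and satisfies $\int(x-z_j)\,d\varsigma_j=1$. Moreover, $\sum_j1/z_j\le2/z_1$.*

*Proof.* If $r\in\mathcal P_p$ vanishes at $z_j$, then (1) applied to $xr/(x-z_j)$ gives $\int r_jrk=0$.

First take $r=r_j'-r_j\,r_j'(z_j)/r_j(z_j)$. Since $r_j(0)=0$, (2) shows that $\varsigma_j$ has mass $2r_j'(z_j)/r_j(z_j)=F''(z_j)/F'(z_j)$. Next take $r=(x-z_j)r_j'$. Applying (2) to $(x-z_j)r_j^2$ gives the second identity.

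Finally,

$$0\le\kappa_1/2=\frac1{z_1}-\sum_{j\ge2}\frac1{z_j-z_1},$$

which implies the last claim. ∎

**Lemma A.3.** *(i) We have $q\ge1/2$ on $[0,z_1/4]$, and $b\le9z_1/4$.*

*(ii) Suppose that $\lambda=1$ and $1\le z_1\le2$. Then $k(x)\le4/x$ for $0<x\le1/4$. There is a universal $y_0$ such that*

$$\int_y^\infty q^2k\le2y^{-1/5}\quad\text{whenever }y\ge y_0\text{ and }k(y)\ge y^{-1/2}. \tag{5}$$

*For all $y\ge1$, $\int_y^\infty w_\xi^2\le Cy^{-1/5}$.*

*Proof.* (i) On $[0,z_1]$, $q$ is decreasing, and $1-2x/z_1\le q\le1$ by Lemma A.2. By Lemma A.1, $\int_0^{z_1}w_\xi\ge\int_0^{z_1}q^2k/\lambda\ge2/3$. The Cauchy–Schwarz inequality gives $\|w_\xi\|^2\ge4/(9z_1)$.

(ii) For $x\le1/4$ we have $1\ge\int_0^xq^2k\ge xk(x)/4$. In particular, $k\le16$ on $[1/4,\infty)$.

Suppose that $y\ge2$ and $k(y)\ge y^{-1/2}$. Let $r$ be the Taylor polynomial of $q$ at zero of degree $d=\lceil\log_2(\sqrt y\,q(-y))\rceil$. The coefficients of $q$ alternate in sign, so $|q-r|\le2^{-d}q(-y)\le y^{-1/2}$ on $[0,y/2]$. Therefore

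$$\|r\|_{L_2[0,y/2]}\le k(y)^{-1/2}+1\le2y^{1/4}.$$

The Legendre expansion gives $1=r(0)\le(d+1)(2/y)^{1/2}\|r\|_{L_2[0,y/2]}$. Thus $d+1\ge y^{1/4}/3$.

On the other hand, $\log(1+v)\le\{1+\log(1+y)\}\,v/(1+v)$ for $0\le v\le y$. Taking $v=y/z_j$ and summing gives

$$\log q(-y)\le\{1+\log(1+y)\}\,m(y).$$

It follows that $m(y)\ge y^{1/5}$ once $y$ exceeds a universal $y_0$, and Lemma A.1 gives (5).

For the last claim, use $\int_y^\infty w_\xi^2\le k(y)\int_y^\infty q^2k$. This is always at most $16$. For $y\ge y_0$, either $k(y)<y^{-1/2}$ or (5) applies. ∎

### A.2 Log-Concave Kernels and Derivative Bounds

Let $H=\sup\{x:k(x)\ge k(0)/2\}$. If $k$ is log-concave, convexity of $-\log k$ gives $k(x)\le2k(0)2^{-x/H}$ for all $x$. It also gives

$$-dk\le\frac2H\,k\,dx\ \text{ on }(0,H/2],\qquad-dk\ge\frac{\log2}H\,k\,dx\ \text{ on }(H,\infty). \tag{6}$$

**Lemma A.4.** *If $k$ is log-concave, then for all $p\ge0$ and $y\ge1$,*

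$$1\le\tau b\le C,\qquad\tau H\ge\frac{p+1}3,\qquad\int_{yb}^\infty q^2k\le C\lambda y^{-1/6}.$$

*If $p\ge1$, then also $4b/9\le z_1\le Cb$.*

*Proof.* We have $1/b=\|w_\xi\|^2\le k(0)/\lambda=\tau$. By the Laguerre expansion, the minimum of $\int r^22^{-x/H}$ over $r\in\mathcal P_p$ with $r(0)=1$ is $H/\{(p+1)\log2\}$. Hence $\lambda\le3k(0)H/(p+1)$.

If $p=0$, then $b$ and $1/\tau$ are both comparable to $H$. The tail bound then follows from the exponential envelope of $k$.

Let $p\ge1$. The $z_j$ are the Gauss quadrature nodes for the weight $xk$, so $z_1\le\int x^2k/\int xk\le CH$. On $[0,\min(H,z_1/4))$ we have $q^2k\ge k(0)/8$. Thus $z_1\le C/\tau\le Cb$. Together with $b\le9z_1/4$, this gives $\tau b\le C$.

For the tail bound, normalize so that $z_1=\lambda=1$. Then $b$ is comparable to one and $k(0)\ge4/9$, and we may assume that $y$ is large.

If $H>y^{5/6}$, then (5) applies at the point $y^{5/6}$ and gives $\int_y^\infty q^2k\le2y^{-1/6}$. Otherwise, note that (1) and (2) give $\int xq^2(-dk)=1$. By (6), $\int_y^\infty q^2k\le H/(y\log2)\le Cy^{-1/6}$. ∎

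**Lemma A.5.** *For every kernel and every $r\in\mathcal P_p$,*

$$\|r'\|_k\le\tau\|r\|_k,\qquad\int r^2(-dk)\le\tau\|r\|_k^2 .$$

*Consequently, the total variation and the supremum of $r^2k$ are at most $3\tau\|r\|_k^2$.*

*Proof.* Let $\pi_0,\dots,\pi_p$ be the orthonormal polynomials for $k$. Define the matrices

$$D_{ij}=\int\pi_i\pi_j'k,\qquad\Gamma_{ij}=\int\pi_i\pi_j(-dk),\qquad\Gamma^0_{ij}=k(0)\pi_i(0)\pi_j(0).$$

Both $\Gamma$ and $\Gamma^0$ are positive semidefinite. Since $\sum_j\pi_j(0)^2=1/\lambda$, we have $\operatorname{tr}\Gamma^0=\tau$.

By (2), $D+D^\top=\Gamma-\Gamma^0$. The matrix $D$ is strictly upper triangular. Hence $\operatorname{tr}\Gamma=\tau$ and, in Frobenius norm, $2\|D\|_F^2=\|\Gamma-\Gamma^0\|_F^2\le2\tau^2$. This proves both inequalities.

The total variation of $r^2k$ is at most $2\|r\|_k\|r'\|_k+\int r^2(-dk)$, and $r^2k$ vanishes at infinity. ∎

### A.3 Exchanging Zeros

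The next lemma allows $dx$ in (1) to be replaced by any locally finite measure $\nu$. We use it for Lebesgue measure and for the empirical measure. Tildes mark the quantities belonging to a second specification, whose order may be different.

**Lemma A.6.** *Let $q$ and $\tilde q$ satisfy (1) with respect to $\nu$, with $\lambda=\tilde\lambda=1$. Factor $q=ag$ and $\tilde q=\tilde a\tilde g$, where $\deg a=\deg\tilde a$ and $a(0)=\tilde a(0)=1$. Let $\varepsilon\le1/2$, and let $I$ be an interval on which $k>0$. Suppose that, $\nu$-almost everywhere, $|\log(\tilde a/a)|\le\varepsilon^2$ off $I$ and $|\log(\tilde g/g)|\le\varepsilon$ on $I$. Then*

$$\int_I\frac{(qk-\tilde q\tilde k)^2}k\,d\nu\le C\varepsilon^2+C\int_I\tilde q^2\frac{(k-\tilde k)^2}k\,d\nu. \tag{7}$$

*Proof.* Put $\Delta=g(\tilde a-a)$. Both $\Delta\in\mathcal P_p$ and $\tilde g(\tilde a-a)\in\mathcal P_{\tilde p}$ vanish at zero. Hence

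$$\int q\Delta k\,d\nu=0,\qquad\int\tilde q\,\tilde g(\tilde a-a)\tilde k\,d\nu=0 .$$

Off $I$, the integrands are $(\tilde a/a-1)q^2k$ and $(1-a/\tilde a)\tilde q^2\tilde k$. Each contributes at most $2\varepsilon^2$ in absolute value. With $\beta=\tilde g/g$, subtracting the two equations gives

$$\Big|\int_I\Delta\,(qk-\beta\tilde q\tilde k)\,d\nu\Big|\le4\varepsilon^2 .$$

Substitute $q=\tilde q/\beta-\Delta$ and apply the inequality $2xy\le x^2+y^2$. This yields

$$\int_I\Delta^2k\,d\nu\le8\varepsilon^2+\int_I\tilde q^2\frac{(k/\beta-\beta\tilde k)^2}k\,d\nu .$$

We also have $qk-\tilde q\tilde k=\tilde q(k/\beta-\tilde k)-\Delta k$.

Both $(k/\beta-\beta\tilde k)^2$ and $(k/\beta-\tilde k)^2$ are at most $C(k-\tilde k)^2+C\varepsilon^2\tilde k^2$. Since $\tilde k^2/k\le(k-\tilde k)^2/k+2\tilde k$ and $\int\tilde q^2\tilde k\,d\nu=1$, (7) follows. ∎

**Lemma A.7.** *Let $A$ exceed a universal constant, and fix $0<s\le A$. Consider all polynomials $q=\prod_j(1-x/z_j)$, of any degree, such that $z_j>0$, $\sum_j1/z_j\le A$ and $|z_j-s|\ge1/A$. Factor them as in (3). They can be divided into at most $\exp(C\log^3A)$ classes such that, within a class, $\deg a=\deg\tilde a$ and*

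$$|\log(\tilde a/a)|\le1/A\ \text{ on }[s,\infty),\qquad|\log(\tilde g/g)|\le1/A\ \text{ on }[0,s].$$

*Proof.* At most $2A^2$ zeros lie in $(0,2s]$, and each is at least $1/A$. Group them by the side of $s$ on which they lie and by the value $d\in\{2^i/A:i\ge0\}$ for which $d\le|z-s|<2d$. There are $O(\log A)$ groups.

Let $c=s\pm3d/2$ be the center of a group. For $z$ in the group and $x$ on the other side of $s$, we have $|z-c|\le d/2$ and $|x-c|\ge3d/2$. Also,

$$\log|1-x/z|=\log|x-c|-\log z-\sum_{l\ge1}\frac1l\Big(\frac{z-c}d\Big)^l\Big(\frac d{x-c}\Big)^l .$$

For the remaining zeros $z>2s$ and for $0\le x\le s$,

$$\log(1-x/z)=-\sum_{l\ge1}\frac1l\Big(\frac{2s}z\Big)^l\Big(\frac x{2s}\Big)^l,\qquad\sum_{z_j>2s}(2s/z_j)^l\le2A^2 .$$

Record the exact number of zeros in each group. To precision $A^{-10}$, record each group's sum of $\log z$ and its power sums of $(z-c)/d$, as well as the power sums of $2s/z$ over $z>2s$. Keep only the powers $l\le\lceil10\log_2A\rceil$. The record has $O(\log^2A)$ entries, each with at most $A^C$ possible values.

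Take two polynomials with the same record. Truncating the series contributes $O(A^{-8})$ to each difference of logarithms, and rounding contributes $O(A^{-10}\log A)$. The ratio $\tilde a/a$ is positive on $[s,\infty)$ because the degrees agree. ∎

### A.4 Proofs of Theorems 3.3 and 3.1

*Proof of Theorem 3.3.* (i) Normalize $k$ so that $\lambda=1$, and write $w=w_\xi=qk$. By Lemma A.3, $u_\xi=\sqrt b\,w$ with $b\le9/2$. The same lemma gives the tail bound, and monotonicity on $[0,1]$ is immediate.

Since $\|w1_{[1,\infty)}\|\le4$, discretizing the factor $\sqrt b$ adds only $O(\log(1/\varepsilon))$ to the entropy. It therefore suffices to cover the functions $w1_{[1,\infty)}$, and we may take $\varepsilon$ small.

Put $A=\varepsilon^{-13}$ and

$$s_0=\min\big(\varepsilon^{-10},\ \sup\{x:k(x)\ge\varepsilon^2\}\big).$$

By Lemma A.3 and $\int q^2k=1$, we have $\int_{s_0}^\infty w^2\le C\varepsilon^2$. All specifications with $s_0\le1$ can thus be put in one cell.

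Suppose that $s_0>1$. By Lemma A.2, at most $4\varepsilon^{-10}$ zeros lie below $s_0+1$. Hence some multiple $s$ of $2/A$ in $[s_0-\varepsilon^2,s_0)$ is at distance at least $1/A$ from every zero. Lemma A.1 gives $w(x)^2\le k(x)/x\le32$ for $x\ge1/2$, so

$$\int_s^\infty w^2\le C\varepsilon^2. \tag{8}$$

On $I=[\varepsilon^3,s]$ we have $\varepsilon^2\le k\le4\varepsilon^{-3}$. Record three things:

- the point $s$;
- the class of $q$ from Lemma A.7;
- for each level $L_i=\varepsilon^2\exp(i\varepsilon)\le4\varepsilon^{-3}$ with $i\ge0$, the length of $\{x\in[0,s]:k(x)\ge L_i\}$, rounded down to a multiple of $1/A$.

There are $O(\varepsilon^{-1}\log(1/\varepsilon))$ levels. The logarithm of the number of records is therefore at most $C\varepsilon^{-1}\log^2(1/\varepsilon)\le C\varepsilon^{-3/2}$.

Take two specifications with the same record. On $[0,\varepsilon^3]$, both $\log a$ and $\log\tilde a$ lie in $[-4\varepsilon^3,0]$. Together with Lemma A.7, this verifies the conditions of Lemma A.6.

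It remains to bound the last integral in (7). By monotonicity, $|\log(k/\tilde k)|\le\varepsilon$ on $I$ outside a set of measure at most $\varepsilon^{11}$. Off that set, the integrand is at most $C\varepsilon^2\tilde q^2\tilde k$. On that set, Lemma A.1 bounds it by

$$\tilde q^2\tilde k\cdot\frac{(k-\tilde k)^2}{k\tilde k}\le\varepsilon^{-3}\cdot4\varepsilon^{-5}.$$

So the right side of (7) is at most $C\varepsilon^2$. Since $k\le16$ on $[1,\infty)$, (7) and (8) give $\|(w-\tilde w)1_{[1,\infty)}\|\le C\varepsilon$. This proves (i).

(ii) Suppose first that $p\ge1$. By Lemma A.4, $1/C\le z_1\le C$. A bounded number of dilations therefore reduces the problem to log-concave specifications with $1\le z_1\le2$. For these, $u_\xi(0)=\tau\sqrt b\le C$. Uniformly bounded monotone functions on $[0,1]$ have entropy $O(1/\varepsilon)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Part (i) covers the rest of $u_\xi$.

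If $p=0$, then $u_\xi$ is nonincreasing and at most $C\exp(-x/C)$. The same bound for monotone functions, applied on $[0,C\log(1/\varepsilon)]$, gives entropy $O(\varepsilon^{-1}\log^{1/2}(1/\varepsilon))$. ∎

*Proof of Theorem 3.1.* The functions $u_\xi$ with $1\le b\le t$ lie in the union of $T\le C(1+\log t)$ isometric copies of $\mathcal U$. Divide them into at most $T\exp(C\varepsilon^{-3/2})$ cells of diameter at most $\varepsilon$. By (G1), the expected supremum of $\mathbb H$ over a cell is at most $C\varepsilon^{1/4}$, and the same holds for $-\mathbb H$. By (G2),

$$P\big(M(t,\Xi)>C\varepsilon^{1/4}+x\big)\le2T\exp(C\varepsilon^{-3/2}-x^2/2). \tag{9}$$

Taking $\varepsilon=1$ gives the first claim. Letting $t\to\infty$ and then $\varepsilon\to0$ gives $c_{1-\alpha}(t,\Xi)\le\sqrt{2\log\log t}+o(1)$.

For the lower bound, fix $\xi\in\Xi$ with $b(\xi)=1$. Consider its dilations by $(\log t)^j$ for $0\le j\le\log t/\log\log t$. Since $u_\xi$ is bounded and has bounded support, their pairwise correlations are at most some $\rho=O((\log t)^{-1/2})$.

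By Slepian's inequality, $M(t,\Xi)$ is stochastically at least $\sqrt{1-\rho}\max_jZ_j+\sqrt\rho\,Z$, where $Z$ and the $Z_j$ are independent standard normal variables. This equals $\sqrt{2\log\log t}+o_P(1)$. ∎

### A.5 Proof of Theorem 3.2

All bounds in this section are uniform over $\Xi_n$. The constant $\eta>0$ depends only on $\delta$ and $\gamma$, and may decrease from line to line.

**Step 1: the design.** Divide $[-1,1]$ into cells of length $\ell=1/\lceil n^{1-\delta/2}\rceil$. With probability tending to one, two properties hold. First, by Bernstein's inequality, the sample means of $1\{X_i\in\text{cell}\}$ and $\sigma^2(X_i)1\{X_i\in\text{cell}\}$ are within $\ell n^{-\delta/5}$ of their expectations, for every cell. Second, the design points in $[-1,1]$ are at least $n^{-3}$ from each other and from zero. We condition on such a design.

We treat the right side of the cutoff, the left being symmetric. Put $\nu=(nf_+)^{-1}\sum_{0<X_i<1}\delta_{X_i}$. Let $G$ have bounded variation and vanish on $[1,\infty)$. Replacing $G$ by its cell averages gives

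$$\Big|\int G\,d\nu-\int G\frac f{f_+}\,dx\Big|\le Cn^{-\delta/5}\int|G|\,dx+C\ell\,\mathrm{TV}(G). \tag{10}$$

The same bound holds with a factor $\sigma^2$ in both integrals on the left.

**Step 2: the sample weights.** Apply (10) to $G=r^2k$ with $r\in\mathcal P_p$. Lemmas A.4 and A.5 and the bound $\ell/b\le n^{-\delta/2}$ give

$$\Big|\int r^2k\,d\nu-\int r^2k\frac f{f_+}\,dx\Big|\le Cn^{-\delta/5}\|r\|_k^2. \tag{11}$$

Thus the sample and population norms on $\mathcal P_p$ are equivalent. In particular, the estimator is well defined and $p<n$.

Define $\hat q$ and $\hat\lambda$ by (1) with $\nu$ in place of $dx$. Put $v=q/\lambda$, $\hat v=\hat q/\hat\lambda$ and $r=\hat v-v$. Then $\int\hat vrk\,d\nu=r(0)=\int vrk\,dx$. By (11) and polarization,

$$\int r^2k\,d\nu=\int vrk\,dx-\int vrk\,d\nu\le C\big(n^{-\delta/5}\|v\|_k+\|x^\gamma v\|_k\big)\|r\|_k .$$

Splitting the integral at $x=\sqrt b$ and using Lemma A.4 gives

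$$\|x^\gamma v\|_k^2\le C(b^\gamma+b^{1/12})\|v\|_k^2. \tag{12}$$

Hence $\|\hat v-v\|_k\le Cn^{-\eta}\|v\|_k$.

Now $u_\xi=\sqrt b\,vk$. Put $\hat u_\xi=\sqrt b\,\hat vk$. Since $bk(0)\|v\|_k^2=\tau b\le C$, the preceding bound and Lemma A.5 give

$$\|\hat u_\xi-u_\xi\|_{L_2(\nu)}\le Cn^{-\eta},\qquad\sup|u_\xi|+\sup|\hat u_\xi|\le C/\sqrt b. \tag{13}$$

Lemma A.5 and the Cauchy–Schwarz inequality also give $\|\sqrt b\,v'k\|\le C/b$ and $\int\sqrt b\,|v|(-dk)\le C/\sqrt b$. By the product rule, $\mathrm{TV}(u_\xi u_{\tilde\xi})\le C/\min(b,\tilde b)$. Combining (10), (12) and (13), we get

$$\int\hat u_\xi\hat u_{\tilde\xi}\,d\nu=\langle u_\xi,u_{\tilde\xi}\rangle+O(n^{-\eta}),\qquad\int\hat u_\xi\hat u_{\tilde\xi}\,\sigma^2d\nu=\sigma_+^2\langle u_\xi,u_{\tilde\xi}\rangle+O(n^{-\eta}). \tag{14}$$

The least squares weights on the right side are $\omega_i=\hat v(X_i)k(X_i)/(nf_+)$. Define

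$$V=\frac{\sigma_+^2}{f_+}+\frac{\sigma_-^2}{f_-},\qquad\psi_i(\xi)=\sqrt{nb/V}\,\omega_i(\xi),\qquad Z_n(\xi)=\sum_i\psi_i(\xi)e_i .$$

Let $|\cdot|_2$ be the Euclidean norm. Adding the two sides of the cutoff, (13) and (14) yield

$$\begin{gathered}\operatorname{cov}(Z_n(\xi),Z_n(\tilde\xi))=\langle u_\xi,u_{\tilde\xi}\rangle+O(n^{-\eta}),\qquad\max_i|\psi_i(\xi)|\le Cn^{-\delta/2},\\ |\psi(\xi)-\psi(\tilde\xi)|_2^2\le C\|u_\xi-u_{\tilde\xi}\|^2+Cn^{-\eta}.\end{gathered} \tag{15}$$

In particular, $nb\,sd(\xi)^2/V=1+O(n^{-\eta})$. By the first part of (14), the same is true when $\sigma^2(X_i)$ is replaced by $\sigma_\pm^2$. This justifies the sufficient condition given after Assumption 3.2.

**Step 3: entropy of the sample weights.** We claim that the vectors $\psi(\xi)$ have Euclidean entropy at most $C\varepsilon^{-1}\log^3n$ for $1/n\le\varepsilon\le1/2$. It suffices to cover the functions $\hat u_\xi$ in $L_2(\nu)$.

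Normalize $k$ so that $\hat\lambda=1$. Then $k(0)$ is comparable to $1/b$. The zeros of $\hat q$ lie in the convex hull of the support of $\nu$, so their reciprocals sum to at most $n^4$.

Let $x^*$ be the largest point of that support with $k(x^*)\ge n^{-2}k(0)$. Such a point exists, because $H\ge b/C$ is much larger than $\ell$. The points beyond $x^*$ contribute at most $Cn^{-2}$ to $\int\hat u_\xi^2\,d\nu$.

Put $A=n^5$. Since $p<n$, some multiple $s$ of $2/A$ in $(x^*,x^*+n^{-3})$ is at distance at least $1/A$ from all zeros of $\hat q$. Record:

- the point $s$ and the class of $\hat q$ from Lemma A.7;
- the integer $\lfloor\varepsilon^{-1}\log b\rfloor$;
- the integers $\lfloor\varepsilon^{-1}\log k(X_i)\rfloor$ for $0<X_i<s$.

Ordered by $X_i$, the last integers form a monotone sequence of length at most $n$, in a range of size $O(\varepsilon^{-1}\log n)$. So the logarithm of the number of records is at most $C\varepsilon^{-1}\log^3n$.

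For two specifications with the same record, Lemma A.6 with $I=[0,x^*]$ gives $\int_I(\hat qk-\hat{\tilde q}\tilde k)^2d\nu\le Ck(0)\varepsilon^2$. Hence $\|\hat u_\xi-\hat u_{\tilde\xi}\|_{L_2(\nu)}\le C\varepsilon$, which proves the claim.

**Step 4: Gaussian approximation.** Let $\varepsilon_n=n^{-\zeta}$ for a small $\zeta\in(0,\eta/2)$. By Theorem 3.3, $\Xi_n$ has an $\varepsilon_n$-net in the metric $\|u_\xi-u_{\tilde\xi}\|$ whose size $N$ satisfies $\log N\le Cn^{3\zeta/2}$.

By (G1), restricting to this net changes $\sup|\mathbb H|$ by $O_P(\varepsilon_n^{1/4})$. For $Z_n$, first pass to a Euclidean $1/n$-net of the vectors $\psi(\xi)$. This costs $O_P(n^{-1/2})$ by the Cauchy–Schwarz inequality. Then (G1), Step 3 and (15) show that restricting to the $\varepsilon_n$-net changes $\sup|Z_n|$ by $O_P(\varepsilon_n^{1/2}\log^{3/2}n)$.

On the net, apply (G4) with $\rho=Cn^{-\delta/2}$ and $\Delta=Cn^{-\eta}$. Its bound tends to zero if $\zeta$ is small enough.

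By (9), $E\sup_{\Xi_n}|\mathbb H|\le C\sqrt{\log\log n}$. So (G3) shows that perturbations of size $o_P((\log\log n)^{-1/2})$ change the distribution functions by $o(1)$. The two discretization errors are of this size. By Assumption 3.2(ii), so is the error from replacing $\sqrt{V/(nb)}$ by $se(\xi)$. We conclude that

$$\sup_x\Big|P\Big(\sup_{\Xi_n}\frac{|\hat\theta(\xi)-\theta_n(\xi)|}{se(\xi)}\le x\Big)-P\Big(\sup_{\Xi_n}|\mathbb H(\xi)|\le x\Big)\Big|\to0. \tag{16}$$

The bias in Corollary 3.1 is another such perturbation. Under the condition of that corollary, (16) therefore also holds with $\theta_0$ in place of $\theta_n(\xi)$.

**Step 5: the estimated ratio.** Write $M(t)=M(t,\Xi)$. Its distribution is continuous by (G3). Scale invariance gives, for all $t\ge1$, $h>1$ and $x$,

$$P\big(M(t)\le x<M(th)\big)\le P\big(M(1)\le x<M(h)\big). \tag{17}$$

As $h\downarrow1$, dilation by $h$ converges to the identity uniformly on the totally bounded set $\mathcal U$. Hence $M(h)-M(1)\to0$ in probability by (G1). By (G3), the right side of (17) tends to zero uniformly in $x$.

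Let $t_n=\sup_{\Xi_n}b/\inf_{\Xi_n}b$. By Step 2, $\hat t/t_n\to1$ in probability. So there are constants $h_n\downarrow1$ such that, with probability tending to one, $\hat t$ lies between $\max(1,t_n/h_n)$ and $t_nh_n$. By (17), $P(M(t_n)\le c_{1-\alpha}(t',\Xi))\to1-\alpha$ when $t'$ is either of these endpoints.

The variable $\sup_{\Xi_n}|\mathbb H|$ is stochastically at most $M(t_n)$, and the critical value is nondecreasing in $t$. With (16), this proves the first assertion.

For the second, dilate $\Xi_n$ by $1/b_n$. We obtain the members of $\Xi$ with $1\le b\le t$ and $k(1/b_n)=0$. As $b_n\to0$, these sets exhaust the index set of $M(t)$. Thus $t_n=t$ for large $n$, and $\sup_{\Xi_n}|\mathbb H|$ converges in distribution to $M(t)$. The same bracketing of $\hat t$ now gives the limit $1-\alpha$. ∎

## B Proofs for Applications

### B.1 Proof of Theorem 4.1

Take any sequence of log-concave specifications with $p\to\infty$. Rescale so that $k(0)=\lambda=1$. By Lemma A.4, $H\to\infty$, and $b$ and $z_1$ are comparable to one. By (6), $k\to1$ locally uniformly.

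Lemma A.2 gives $\sum_j1/z_j\le C$, so $|q(z)|\le\exp(C|z|)$ on the complex plane. Along a subsequence, $q$ converges locally uniformly to an entire function $q_\infty$, and $\kappa=-2q'(0)$ converges to a limit $\kappa_\infty>0$.

With the notation of Lemma A.2, partial fractions give

$$\frac{F''(x)}{F(x)}=-\frac\kappa x+\sum_j\frac{\kappa_j}{x-z_j}.$$

The left side is $O(x^{-2})$ at infinity, so $\sum_j\kappa_j=\kappa\le C$.

Suppose that $z_j\le H/4$. By (6), $\varsigma_j((0,H/2])\le2/H$. The identity $\int(x-z_j)\,d\varsigma_j=1$ then gives

$$\tfrac H4\,\varsigma_j((H/2,\infty))\le1+2z_j/H\le\tfrac32 .$$

Hence $\kappa_j\le8/H$. For fixed $x<0$, splitting the sum at $z_j=H/4$ yields

$$\Big|\frac{F''(x)}{q(x)}+\kappa\Big|\le|x|\sum_j\frac{\kappa_j}{z_j}\le\frac{C|x|}H\to0 .$$

Therefore $(xq_\infty)''=-\kappa_\infty q_\infty$ and $q_\infty(0)=1$. Solving in power series gives

$$q_\infty(x)=\sum_{i\ge0}\frac{(-\kappa_\infty x)^i}{i!\,(i+1)!}=\frac{J_1(2\sqrt{\kappa_\infty x})}{\sqrt{\kappa_\infty x}} .$$

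By the uniform tail bound in Lemma A.4, $w_\xi\to q_\infty$ in $L_2$ and $\int q_\infty^2=\lim\int q^2k=1$.

The Weber–Schafheitlin integral (Watson, 1944, §13.42) states that $\int_0^\infty J_1(sy)J_1(s'y)\,dy/y=s/(2s')$ for $0<s\le s'$. It implies

$$\langle\phi_b,\phi_{b'}\rangle=\sqrt{b/b'}\qquad(b\le b'). \tag{18}$$

In particular, $\int q_\infty^2=1/\kappa_\infty$, so $\kappa_\infty=1$. Thus $b\to1$ and $\|u_\xi-\phi_b\|\to0$ along the subsequence. The original sequence was arbitrary, which proves the first claim.

It follows that the $\phi_b$ with $1\le b\le t$ lie in the closure of $\{u_\xi:k\text{ log-concave},\ 1\le b(\xi)\le t\}$. By Theorem 3.3 and (G1),

$$\sup\{|\mathbb H(\xi)-\mathbb B(\phi_{b(\xi)})|:\xi\in\Xi^{(p_0)},\ 1\le b(\xi)\le t\}\to0$$

in probability. A menu attains every effective bandwidth. So by (18), $M(t,\Xi^{(p_0)})$ converges in distribution to $\sup_{1\le s\le t}|\mathbb B(s)|/\sqrt s$.

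The distribution function of this limit is log-concave, because Gaussian measures are log-concave. It is therefore strictly increasing wherever it lies in $(0,1)$, and the quantiles converge. ∎

### B.2 Proof of Theorem 4.2

(i) The sets $\Xi_t^{\rm mon}$ increase with $t$, so we may take $t$ to be an integer. Put $Z_i=\mathbb B(i)-\mathbb B(i-1)$ and

$$S_t=\sup\Big\{\sum_{i\le t}g_iZ_i:\ g_1\ge\dots\ge g_t\ge0,\ \sum_ig_i^2\le1\Big\}.$$

This is the norm of the projection of $(Z_1,\dots,Z_t)$ on the cone of nonnegative monotone sequences. Its second moment is the statistical dimension of that cone, which equals $\frac12\sum_{i\le t}1/i$ (Amelunxen et al., 2014). Since $S_t$ is 1-Lipschitz in the $Z_i$, its variance is at most one. Hence

$$S_t=\sqrt{\tfrac12\log t}+O_P(1).$$

Each nonzero vector $(g_i)$ defines a step kernel. With $p=0$, it has $b=(\sum g_i)^2/\sum g_i^2\ge1$. This proves the lower bound.

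For the upper bound, let $\mathcal G_t$ be the set of nonnegative, nonincreasing, right-continuous functions that vanish on $[t,\infty)$ and satisfy $\|g\|\le1$ and $g(0)\le6$. For $g\in\mathcal G_t$, let $\bar g$ replace $g$ by its average on each interval $[i,i+1)$. Then $\mathbb B(\bar g)\le S_t$.

Let $V_i$ be the largest absolute value of the Brownian bridge formed from $\mathbb B$ on $[i,i+1]$. The variable $V^*=\sup_{i\ge0}V_i/(i+1)^{1/4}$ is almost surely finite. Integrate by parts on each interval, sum by parts, and use $g(i)\le i^{-1/2}$ for $i\ge1$. This gives

$$|\mathbb B(g-\bar g)|\le V^*\sum_{i\ge0}\{g(i)-g(i+1)\}(i+1)^{1/4}\le V^*\Big(6+\sum_{i\ge1}i^{-5/4}\Big).$$

Applying the same argument to $-\mathbb B$, we obtain

$$\sup_{g\in\mathcal G_t}|\mathbb B(g)|\le\sqrt{\tfrac12\log t}+O_P(1).$$

Now take $\xi\in\Xi_t^{\rm mon}$. If $p=0$, then $u_\xi\in\mathcal G_t$. If $p\ge1$, then $4/9\le z_1\le t$ by Lemma A.3. That lemma also gives $u_\xi\ge u_\xi(0)/2$ on $[0,1/9]$, so $u_\xi(0)\le6$.

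Let $h$ be the power of two with $h\le z_1<2h$. Then $u_\xi1_{[0,h)}\in\mathcal G_t$, and $u_\xi1_{[h,\infty)}$ lies in the dilation of $\mathcal R$ by $h$. There are $O(\log t)$ possible values of $h$. By Theorem 3.3(i), (G1) and (G2), these remainders contribute $O_P(\sqrt{\log\log t})$.

(ii) We have $S_t\to\infty$ in probability. By scale invariance, $\mathbb B(g)$ is therefore almost surely unbounded above over kernels $g$ with $g(1)=0$ and $\|g\|=1$.

For such a $g$, put $k=g+h^{-1/2}1_{[0,h)}$, so that $\|k\|\le2$. The effective bandwidth of $(k,0)$ is $(\int k)^2/\|k\|^2$. It is continuous in $h$, at most one at $h=1$, and at least one at $h=4$. Choose $h\in[1,4]$ so that it equals one. Then

$$|\mathbb H(k,0)|\ge\tfrac12\Big(\mathbb B(g)-\sup_{1\le s\le4}|\mathbb B(s)|\Big),$$

which is unbounded. ∎
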